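# Minimax Rates for Determining the Structural Dimension of a Dose Rule under Strong Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension reduction simplifies personalized dose finding by letting the optimal dose depend on $p$ covariates through only $d$ linear combinations. Its theory treats $d$ as known. We ask how much value must be lost by using $d$ combinations instead of $D>d$ before a test can detect the loss. We consider a randomized trial with bounded outcomes, in which the mean outcome and the covariate density are Hölder smooth of known order $\alpha\ge2$. The mean outcome is strongly concave in the dose with an interior optimum, and value is measured on a trimmed covariate region. For all fixed $1\le d<D\le p$, we prove that the smallest detectable loss is, up to logarithmic factors,
$$
n^{-4(\alpha-1)/(4\alpha+D+2)}+n^{-2(\alpha-1)^2/(2\alpha+d+1)}.
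$$
The first term has the classical form for nonparametric testing. The second is the price of not knowing the optimal dose under the null hypothesis. It dominates for some dimensions exactly when $\alpha<3$, and it persists even if the whole effect of the extra covariate on the outcome is known. We attain the rate with a bias-corrected score test, which also gives a dimension selector with a uniform guarantee.

**Keywords:** Individualized Dose Rule; Dimension Reduction; Structural Dimension; Minimax Testing; Moment Matching.

## 1 Introduction

The best dose of a drug often varies across patients, and there is a large literature on learning treatment rules from patient characteristics (Qian and Murphy, 2011; Zhao et al., 2012; Chen et al., 2016). Zhou et al. (2021) reduce the dimension of the dose-finding problem by assuming that the optimal dose is a function of $B^\top X$ for a $p\times d$ matrix $B$. In their direct learning model only the maximizer of the mean outcome has this structure, and the outcome itself may depend on every covariate. Their theorems take $d$ as given. They suggest an information criterion for choosing it, support the criterion heuristically, and leave the theory open.

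Methods for choosing a structural dimension in regression include those of Zhu et al. (2006) and Ma and Zhang (2015). They concern the directions that affect the outcome, which need not affect the decision. Tests for qualitative interaction address the decision itself (Gail and Simon, 1985; Li and Brunskill, 2026). The closest to our question is that of Shi et al. (2019), who test whether further covariates improve a binary treatment rule built on given ones. We are not aware of a minimax analysis for the dimension of a dose rule.

In classical minimax testing, a $D$-dimensional alternative enters the exponent through $D/2$ (Ingster and Suslina, 2003). This remains so for parametric null hypotheses (Guerre and Lavergne, 2002). Sharp results are also available for nulls defined by a quadratic functional, such as the irrelevance of a covariate in regression (Comminges and Dalalyan, 2013). Our null says that the dose derivative of the mean outcome vanishes along an unknown $d$-index surface, so it is both infinite-dimensional and nonlinear. Fitting that surface and testing the fit leads to the slower of the $D$-dimensional testing rate and the $d$-dimensional estimation rate, a combination familiar from Hoffmann and Lepski (2002).

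In this paper we show that neither the classical rate nor this plug-in rate is correct in general. For randomized trials with smooth covariate densities, smooth and strongly concave dose responses, and a trimmed value function, we find the minimax exponent for every $\alpha\ge2$ and $1\le d<D\le p$. The new lower bound uses a covariate whose effect on the dose derivative oscillates with the dose. Whether it changes the optimal dose depends on the parity of a lattice point that the data cannot locate. The upper bound removes the effect of estimating the null rule, down to the level that this example allows.

## 2 Proposed Framework

### 2.1 Dose Finding with Index Rules

We observe $n$ independent copies of $(X,A,R)$, with covariates $X\in\mathbb R^p$ of density $q$, dose $A\in[0,1]$ and outcome $R$. Let $Q(x,a)=E(R\mid X=x,A=a)$, and let $f(x)=\arg\max_aQ(x,a)$ be the optimal rule. Write $\mathrm{St}_k$ for the $p\times k$ matrices with orthonormal columns. A *$k$-index rule* is a measurable $[0,1]$-valued function of $B^\top x$ for some $B\in\mathrm{St}_k$.

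The value of a rule $g$, and the loss from using only $d$ indices, are
$$
V(g)=E\big[Q\{X,g(X)\}\,1(|X|\le1)\big],\qquad \Delta_d=V(f)-\sup_{g\text{ a }d\text{-index rule}}V(g).
$$
As usual in index models, trimming confines attention to a region where the index densities are bounded below.

### 2.2 Testing the Structural Dimension

Let $\mathcal P_k$ be the laws that satisfy Assumptions 1 and 2 of Section 4 with $f$ a $k$-index rule. For $1\le d<D\le p$ we test
$$
H_0:\ P\in\mathcal P_d\qquad\text{against}\qquad H_1:\ P\in\mathcal P_D,\ \ \Delta_d\ge\rho .
$$
Neither subspace is known. The *separation rate* $\rho_n(d,D)$ is the infimum of those $\rho$ for which some test has worst-case type I and type II errors summing to at most $1/3$. For the smoothness level $\alpha\ge2$, put
$$
\beta=\alpha-1,\qquad m=2\alpha+1,\qquad \gamma=\min(\beta,2),
$$
$$
\tau=\max\{m+D/2,\ (m+d)/\beta\},\qquad \varepsilon_n(d,D)=n^{-2\beta/\tau}.
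$$

### 2.3 The Score of a Working Subspace

Fix $U\in\mathrm{St}_d$ and write $z=U^\top x$. Let $G(x,a)=q(x)Q(x,a)$, and let $H(z,a)$ be the integral of $G(\cdot,a)$ over the fibre $\{x:U^\top x=z\}$. The best dose for patients with index $z$ is $f_U(z)=\arg\max_aH(z,a)$. Define the score
$$
r_U(x)=\partial_aG\{x,f_U(U^\top x)\},\qquad x\in\mathcal X=\{|x|\le3/2\}.
$$
It vanishes exactly where $f_U$ prescribes the optimal dose. Norms and inner products of functions are taken in $L_2(\mathcal X)$.

Estimating $\|r_U\|$ would bring the ambient dimension $p$ into the rate, so we use a weaker seminorm. For a matrix $W$ and a set $\mathcal D\subset\mathcal X$, let $\Pi_{W,\mathcal D}$ be the orthogonal projection onto functions of the form $1_{\mathcal D}(x)g(W^\top x)$. For $W\in\mathrm{St}_D$, define
$$
\mathcal C=\{x:|W^\top x|\le1,\ |x-WW^\top x|\le1\},\qquad \mathcal C_\eta=\mathcal C\cap(\mathcal C-\eta).
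$$
Let $E_\eta$ denote the uniform average over $\{\eta:W^\top\eta=0,\ |\eta|\le2\}$, and set
$$
\Lambda=\Pi_{W,\mathcal C}+E_\eta\Pi_{U,\mathcal C_\eta},\qquad \Gamma(U,W)=\langle r_U,\Lambda r_U\rangle^{1/2}.
$$
The second part of $\Lambda$ lets us compare subspaces that are not nested. Our test estimates $\min_U\max_W\Gamma(U,W)$.

## 3 Implementation and Algorithm

### 3.1 Pilot Estimation

Every estimator below uses a fold of $N$ observations. Let $h=(\log N/N)^{1/\tau}$ and $\ell=h^{1/\gamma}$. Take a smooth kernel $K$ supported on $[-1/4,1/4]$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Write $K_b=K(\cdot/b)/b$, with products for vector arguments, and define
$$
\widehat G_b(x,a)=\frac1N\sum_lR_lK_b(x-X_l)K_b(a-A_l),\qquad
\widehat H_b(z,a)=\frac1N\sum_lR_lK_b(z-U^\top X_l)K_b(a-A_l).
$$
On a pilot fold, let $f_0(z)$ be the smallest minimizer of $|\partial_a\widehat H_\ell(z,a)|$ over $a\in[1/4,3/4]$. If $\alpha>2$, also let
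$$
v_0(z)=\max\big[c_0,\,-\partial_a^2\widehat H_\ell\{z,f_0(z)\}\big],
$$
where $c_0>0$ is the lower bound on $-\partial_a^2H$ for $|z|\le3/2$ that the assumptions provide.

### 3.2 The Corrected Score

Suppose $\alpha>2$. Evaluating all derivatives at $a=f_0(z)$, put
$$
S=\partial_aG,\quad T=\partial_a^2G,\quad u=\partial_aH,\quad v=-\partial_a^2H,\quad \psi=2/v_0-v/v_0^2.
$$
A Newton step gives $f_U-f_0\approx u/v\approx u\psi$, and hence $r_U\approx S+Tu\psi$. We expand each factor over dyadic bandwidths and keep only the products that are large enough to matter. Truncations of this kind are used for cubic and higher-order functionals by Kerkyacharian and Picard (1996) and Robins et al. (2008).

Let $b_i=2^{-i}$ and $\ell_j=2^{-j}\ell$ for $i,j\ge0$. For a sequence $F_i$, write $\delta F_0=F_0$ and $\delta F_i=F_i-F_{i-1}$. From three further independent folds, again at $a=f_0(z)$, compute respectively
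$$
\widehat T_i=\delta\big(\partial_a^2\widehat G_{b_i}\big),\qquad
\widehat u_j=\delta\big(\partial_a\widehat H_{\ell_j}\big),\qquad
\widehat\psi_k=\delta\big(2/v_0+\partial_a^2\widehat H_{b_k}/v_0^2\big).
$$
Compute $\widehat S=\partial_a\widehat G_h$ from the first of these folds. The corrected score is
$$
\widehat r=\widehat S+\sum_{(i,j,k)\in\mathcal I}\widehat T_i\widehat u_j\widehat\psi_k,\qquad
\mathcal I=\big\{(i,j,k):(b_ib_k)^{\beta-1}\ell_j^\beta\ge h^\beta\big\}.
$$
For $\alpha=2$ we take $\widehat r=\widehat S$.

**Algorithm 1.** Test of dimension $d$ against dimension $D$, with large constants $C_0$ and $C_1$.

1. Split the data into $\lceil C_0\log n\rceil$ blocks, each with seven folds of size $N\asymp n/\log n$. Choose minimal $h^\beta$-nets $\mathcal N_d\subset\mathrm{St}_d$ and $\mathcal N_D\subset\mathrm{St}_D$.
2. For each $(U,W)\in\mathcal N_d\times\mathcal N_D$ and each block, compute the pilot from one fold. Compute two copies $\widehat r,\widehat r'$ of the corrected score from the other six.
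3. Let $\widehat\Gamma(U,W)$ be the median over blocks of $\{\max(\langle\widehat r,\Lambda\widehat r'\rangle,0)\}^{1/2}$.
4. Reject if $\min_U\max_W\widehat\Gamma(U,W)>C_1h^\beta\log^3n$.

## 4 Theoretical Properties

Theorem 4.1 gives two lower bounds, and Theorem 4.2 shows that Algorithm 1 matches the larger of them up to logarithmic factors. Corollary 4.1 treats the selection of $d$. The proofs are in Section 6.

Let $C_L^\alpha$ be the functions whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $L$, the highest being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. Thus $\alpha=2$ means a Lipschitz gradient. We fix $\alpha\ge2$ and a sufficiently large $L\ge L_0(\alpha,p)$. Positive constants $c,C$ depend only on $(\alpha,L,p)$ and the kernel.

**Assumption 1.** The dose is uniform on $[0,1]$ and independent of $X$, and $|R|\le1$. The unknown density $q$ belongs to $C_L^\alpha(\mathbb R^p)$, vanishes for $|x|\ge3$, and is at least $1/L$ for $|x|\le2$.

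**Assumption 2.** $Q\in C_L^\alpha(\mathbb R^p\times[0,1])$. For every $x$, the function $Q(x,a)+a^2/(2L)$ is concave in $a$, and $f(x)\in[1/4,3/4]$.

**Theorem 4.1.** Under Assumptions 1 and 2, for $1\le d<D\le p$ and all large $n$,
$$
\text{(i)}\quad\rho_n(d,D)\ge c\,n^{-2\beta/(m+D/2)},\qquad\quad
\text{(ii)}\quad\rho_n(d,D)\ge c\,n^{-2\beta^2/(m+d)}(\log n)^{-2\beta}.
$$
Bound (ii) already holds in a submodel
$$
Q(x,a)=Q_0(x_1,\dots,x_{d+1},a)+Q_1(x_1,\dots,x_d,a),
$$
depending on $n$, in which $q$ and $Q_0$ are known.

**Theorem 4.2.** Under Assumptions 1 and 2, for $1\le d<D\le p$ and all large $n$, Algorithm 1 rejects with probability at most $1/n$ under every $P\in\mathcal P_d$. It rejects with probability at least $1-1/n$ under every $P\in\mathcal P_D$ with $\Delta_d\ge C\varepsilon_n(d,D)\log^8n$. Consequently,
$$
c\,\varepsilon_n(d,D)(\log n)^{-2\beta}\le\rho_n(d,D)\le C\,\varepsilon_n(d,D)\log^8n .
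$$

**Remark 4.1.** Bound (ii) is polynomially larger than (i) exactly when
$$
d-(\alpha-1)D/2>(\alpha-2)(2\alpha+1).
$$
This never happens for $\alpha\ge3$. For each $\alpha\in[2,3)$ it happens when $D=d+1$ and $d$ is large enough. At $\alpha=2$ the rate is $n^{-2/\{5+\max(d,D/2)\}}$. Deciding between two and three indices then has rate $n^{-2/7}$, whereas the classical calculation gives $n^{-4/13}$.

**Remark 4.2.** The usual squared error for estimating the null rule is of order $n^{-2\beta/(m+d)}$. If $\alpha>2$ and $D<2d$, then $\varepsilon_n(d,D)$ is polynomially smaller. A missing index can therefore be detected even when its value is far below this estimation error.

**Corollary 4.1.** For $P\in\mathcal P_D$, let $d_0$ be the smallest $d\ge1$ with $P\in\mathcal P_d$. Let $\widehat d$ be the smallest $d\in\{1,\dots,D-1\}$ accepted by Algorithm 1, or $D$ if there is none. For large $n$, uniformly over $\mathcal P_D$, with probability at least $1-D/n$,
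$$
\widehat d\le d_0\qquad\text{and}\qquad\Delta_{\widehat d}\le C\varepsilon_n(\widehat d,D)\log^8n .
$$

Every selector defines the tests $1(\widehat d>d)$, so by Theorem 4.1 no selector can improve any of these exponents.

**Remark 4.3.** The value guarantee of Zhou et al. (2021) concerns a correctly specified dimension. If $d$ may be too small, the regret also contains $\Delta_d$. Suppose an upper confidence bound for $\Delta_d$ has coverage $5/6$ on $\mathcal P_D$ and is below $\rho$ with probability $5/6$ on $\mathcal P_d$. Rejecting when it is at least $\rho$ shows that $\rho\ge\rho_n(d,D)$. Theorem 4.1 thus limits how far such a guarantee can be verified from data.

## 5 Discussion

A covariate changes the optimal dose only through its effect on the dose derivative near the optimum. Theorem 4.1(ii) shows that locating the optimum can be the main obstacle to choosing the dimension, even when the effect of the covariate is known at every dose.

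The lower bounds carry over to any larger model, including observational studies and responses without concavity. The upper bound uses randomization, trimming and known smoothness. Its search over nets is meant to establish the rate for fixed $p$, and we have not studied it numerically. The exact logarithmic factors, the range $\alpha<2$, and the rate under an unknown propensity score remain open.

## 6 Supplementary Material: Proofs

Assumption 2 gives
$$
c\le\frac{\partial_aQ(x,a)}{f(x)-a}\le C\qquad\text{for }a\ne f(x).\tag{6.1}
$$
Since $\partial_aQ$ is Lipschitz in $x$, taking $a=f(x')$ shows that $f$ is Lipschitz with constant $C$. Integrating (6.1) in $a$ gives
$$
V(f)-V(g)\asymp\int_{|x|\le1}(f-g)^2\,dx.\tag{6.2}
$$

### 6.1 Two Lemmas for the Lower Bounds

Fix a density $q$ satisfying Assumption 1, and let $R\in\{-1,1\}$ have conditional mean $Q$. Part (a) of the first lemma is Ingster's second-moment calculation. Part (b) is a version of the moment-matching method of Lepski et al. (1999).

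**Lemma 1.** Let $Q_\theta=Q_0+\sum_{j=1}^J\theta_j\phi_j$ satisfy $|Q_\theta|\le1/2$ for all $\theta\in[-1,1]^J$. Suppose the $\phi_j$ have disjoint supports and $2nE\phi_j(X,A)^2\le\lambda$. Let $P_\nu$ be the law of the sample when the $\theta_j$ are drawn independently from a law $\nu$ on $[-1,1]$.

(a) If $\nu_0$ is the point mass at $0$ and $\nu_1$ is uniform on $\{-1,1\}$, then $\chi^2(P_{\nu_1},P_{\nu_0})\le\exp(J\lambda^2/2)-1$.

(b) If $\nu_0$ and $\nu_1$ share all moments of order less than $k$, then $\mathrm{TV}(P_{\nu_0},P_{\nu_1})\le J(e^\lambda\lambda^k/k!)^{1/2}$.

*Proof.* Relative to $Q_0$, one observation has likelihood ratio $1+\sum_j\theta_js_j$, where $s_j=R\phi_j/(1+RQ_0)$. Under $Q_0$ the $s_j$ are centered and orthogonal, and $\sigma_j^2=Es_j^2=E\{\phi_j^2/(1-Q_0^2)\}\le\lambda/n$.

For (a), take independent sign vectors $\theta,\theta'$. Then
$$
1+\chi^2=E\Big(1+\sum_j\theta_j\theta_j'\sigma_j^2\Big)^n\le\prod_j\cosh(n\sigma_j^2)\le e^{J\lambda^2/2}.
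$$

For (b), change the prior one coordinate at a time. Condition on the other coordinates and absorb them into $Q_0$. The likelihood ratio of the sample is then $\sum_i\theta_j^ie_i$, where $e_i$ is the $i$th elementary symmetric polynomial in the $n$ values of $s_j$. The $e_i$ are orthogonal, with $Ee_i^2\le\binom ni(\lambda/n)^i\le\lambda^i/i!$. The moments of the two priors differ by at most $2$, and only for $i\ge k$. Each change therefore costs at most $(\sum_{i\ge k}\lambda^i/i!)^{1/2}\le(e^\lambda\lambda^k/k!)^{1/2}$ in total variation. ∎

Let $\mathcal G_s(h)$ be the points of $20h\mathbb Z^s$ with norm at most $1/4$. Their number is of order $h^{-s}$.

**Lemma 2.** Let $d<s\le p$, let $y=(x_1,\dots,x_s)$, and let $h$ be small. Suppose that for each $y_i\in\mathcal G_s(h)$, the rule $f$ is constant on $\{|y-y_i|\le h\}$ and constant on $\{2h\le|y-y_i|\le4h\}$. If the two constants always differ by at least $\epsilon$, then $\Delta_d\ge c\epsilon^2$.

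*Proof.* Let $g$ be a $d$-index rule with matrix $B$. Since $s>d$, some unit vector $\eta$ in the span of the first $s$ coordinates has $B^\top\eta=0$. Thus $g(x)=g(x+3h\eta)$. If $|y-y_i|\le h$, the shifted point lies in the annulus around $y_i$, so the values of $(f-g)^2$ at the two points sum to at least $\epsilon^2/2$. The set of such $x$ with $|x|\le1/2$ has volume at least $c$. Integrate over it and apply (6.2). ∎

### 6.2 Proof of Theorem 4.1

The bandwidths in this subsection are unrelated to those of the algorithm. Put $\tilde a=a-1/2$. In each dimension, let $\chi$ be a smooth $[0,1]$-valued function that equals $1$ on the unit ball and vanishes at radius $2$ and beyond. Let $\Psi$ be smooth, with $\Psi(t)=t$ for $|t|\le1$ and $\Psi(t)=0$ for $|t|\ge2$. Let $\kappa\le1/4$ be a small positive constant.

Both constructions add at most two perturbations to $-\tilde a^2/2$. Each perturbation has a scale $b\to0$ such that its derivatives of order $s\le\lceil\alpha\rceil$ are bounded by $C\kappa b^{\alpha-s}$. Its $C^\alpha$ norm and its second derivatives are therefore at most $C\kappa$. For small $\kappa$ and large $n$, this gives $Q_\theta\in C_L^\alpha$, $\partial_a^2Q_\theta\le-1/2$ and $|Q_\theta|\le1/2$. The maximizers found below tend uniformly to $1/2$, so Assumption 2 holds.

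*Part (i).* Let $y=(x_1,\dots,x_D)$ and $h=(c_1/n)^{1/(m+D/2)}$. Take $Q_0=-\tilde a^2/2$ and
$$
\phi_j=\kappa h^\alpha\,\Psi(\tilde a/h)\,\chi\{(y-y_j)/h\},\qquad y_j\in\mathcal G_D(h).
$$
Solving $\partial_aQ_\theta=0$ gives the $D$-index rule
$$
f=\tfrac12+\kappa h^\beta\sum_j\theta_j\chi\{(y-y_j)/h\}.
$$
The law with $\theta=0$ is in $\mathcal P_d$. By Lemma 2, every sign vector gives $\Delta_d\ge ch^{2\beta}$. In Lemma 1(a) we have $J\le Ch^{-D}$ and $\lambda=Cnh^{m+D}$, so $J\lambda^2\le Cc_1^2$. For small $c_1$ the total variation distance is at most $1/2$, and the two errors of any test sum to at least $1/2$.

*Part (ii).* Let $z=(x_1,\dots,x_d)$ and $y=(x_1,\dots,x_{d+1})$, and set
$$
\ell=n^{-1/(m+d)},\qquad k=\lceil\log n\rceil,\qquad t=\kappa\ell^\beta/k .
$$
Choose a smooth function $\Phi$ of period $2$ with $\Phi'(0)=0$ and $\Phi'=1$ on $[1,5/4]$. Define
$$
\chi_*(y)=\sum_{y_i\in\mathcal G_{d+1}(\ell)}\chi\{(y-y_i)/\ell\},\qquad
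Q_0=-\tilde a^2/2+\kappa t^\alpha\,\Phi(\tilde a/t)\,\chi_*(y),
$$
$$
\phi_j=\kappa\ell^\alpha\,\Psi(\tilde a/\ell)\,\chi\{(z-z_j)/(4\ell)\},\qquad z_j\in\mathcal G_d(\ell).
$$
The two perturbations have scales $t$ and $\ell$, since $t\le\ell$. Only the known function $Q_0$ involves $x_{d+1}$.

Let $\nu_0$ and $\nu_1$ be the laws of $Z/k$, where $Z\sim\mathrm{Binomial}(k,1/2)$ is conditioned to be even and odd, respectively. The finite difference identity $\sum_i(-1)^i\binom kii^s=0$ for $s<k$ shows that they share all moments of order less than $k$. Here $J\le n$ and $\lambda=Cn\ell^{m+d}=C$. Since $\lambda^k/k!$ decays faster than every power of $n$, Lemma 1(b) gives $\mathrm{TV}(P_{\nu_0},P_{\nu_1})\to0$.

It remains to find the optimal rules. Put $\xi(z)=\kappa\ell^\beta\sum_j\theta_j\chi\{(z-z_j)/(4\ell)\}$. For $|\tilde a|\le\ell$,
$$
\partial_aQ_\theta=\xi(z)-\tilde a+\kappa t^\beta\,\Phi'(\tilde a/t)\,\chi_*(y).\tag{6.3}
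$$
The first $d$ coordinates of each $y_i$ form some $z_j$. On $\{|y-y_i|\le4\ell\}$, the ratio $\xi(z)/t$ therefore equals the integer $k\theta_j$. These sets cover the support of $\chi_*$.

Under $\nu_0$ the integers are even, and $\Phi'$ vanishes at even integers. Hence (6.3) vanishes at $\tilde a=\xi(z)$ for every $x$. The optimal rule is $1/2+\xi(z)$, and the law belongs to $\mathcal P_d$.

Under $\nu_1$ the integers are odd. Since $0\le\kappa t^{\beta-1}\chi_*\le1/4$, expression (6.3) vanishes at
$$
\tilde a=\xi(z)+\kappa t^\beta\chi_*(y),
$$
which has absolute value at most $\ell$. The law belongs to $\mathcal P_{d+1}\subset\mathcal P_D$. Lemma 2 gives $\Delta_d\ge ct^{2\beta}\ge c\,\ell^{2\beta^2}(\log n)^{-2\beta}$, which proves (ii). ∎

### 6.3 The Population Criterion

We return to the bandwidths of Section 3. Uniformly in $U$, both $G$ and $H$ have $C^\alpha$ norm at most $C$. For $|z|\le3/2$ the fibre integral of $q$ is at least $c$, so $H(z,\cdot)$ is uniformly strongly concave. By (6.1), its maximizer $f_U(z)$ lies between the extreme values of $f$ on $\{U^\top x=z,\ |x|\le3\}$. Also,
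$$
r_U(x)=w(x)\{f(x)-f_U(U^\top x)\},\qquad c\le w\le C\ \text{ on }\mathcal X.\tag{6.4}
$$

**Lemma 3.** Let $\Gamma_*=\min_{U\in\mathcal N_d}\max_{W\in\mathcal N_D}\Gamma(U,W)$. Then $\Gamma_*\le Ch^\beta$ on $\mathcal P_d$, and $\Delta_d^{1/2}\le C(\Gamma_*+h^\beta)$ on $\mathcal P_D$.

*Proof.* In either case $f(x)=F(B^\top x)$, where $F(y)=f(By)$ is Lipschitz.

On $\mathcal P_d$, choose $U$ within $h^\beta$ of $B$. Then $f$ varies by at most $Ch^\beta$ on each set $\{U^\top x=z,\ |x|\le3\}$. Thus $|r_U|\le Ch^\beta$, and the first claim follows because $\Lambda$ has operator norm at most $2$.

On $\mathcal P_D$, fix any $U$ and choose $W$ within $h^\beta$ of $B$. Put
$$
e(x)=1_{\mathcal C}(x)\{F(W^\top x)-f_U(U^\top x)\},\qquad
e_\eta(x)=1_{\mathcal C_\eta}(x)\{e(x)-e(x+\eta)\}.
$$
For $x\in\mathcal C$, the vectors $\eta$ with $W^\top\eta=0$ and $x+\eta\in\mathcal C$ form a unit ball inside the ball of radius $2$. The average of $e(x+\eta)$ over this unit ball is $\Pi_{W,\mathcal C}e(x)$. Hence
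$$
e=\Pi_{W,\mathcal C}e+2^{p-D}E_\eta e_\eta .
$$
Since $W^\top\eta=0$, the term $F$ cancels in $e_\eta$, so $e_\eta$ lies in the range of $\Pi_{U,\mathcal C_\eta}$. Moreover $\|e_\eta\|\le2\|e\|$. The Cauchy–Schwarz inequality gives
$$
\langle r_U,e\rangle\le\|e\|\big(\|\Pi_{W,\mathcal C}r_U\|+2^{p-D+1}E_\eta\|\Pi_{U,\mathcal C_\eta}r_U\|\big)\le C\|e\|\,\Gamma(U,W).
$$
By (6.4), $\langle r_U,e\rangle\ge c\|e\|^2-Ch^\beta\|e\|$. Therefore $\|e\|\le C\{\Gamma(U,W)+h^\beta\}$. Since $\mathcal C$ contains the unit ball, (6.2) gives $\Delta_d^{1/2}\le C(\|e\|+h^\beta)$. This holds for every $U$, which proves the second claim. ∎

### 6.4 Bias of the Corrected Score

Fix $(U,W)$. The definitions give
$$
Nh^\tau=\log N,\qquad 2\beta\le m+D/2\le\tau,\qquad m+d\le\gamma\tau .\tag{6.5}
$$
When $\gamma=2$, the last inequality follows from $m+d\le2m+D$.

Let $s\in\{1,2\}$ with $s<\alpha$, and let $b\le1$ and $a\in[1/4,3/4]$. Integration by parts and Taylor's theorem show that $\partial_a^s\widehat G_b$ and $\partial_a^s\widehat H_b$ have bias at most $Cb^{\alpha-s}$. Each summand of $\partial_a^s\widehat H_b$ is bounded by $Cb^{-d-s-1}$ and has second moment at most $Cb^{-d-2s-1}$.

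By (6.5), $N\ell^{m+d}\ge\log N$. The summands have Lipschitz constants polynomial in $N$, so we may apply Bernstein's inequality on a polynomially fine grid. With probability $1-o(1)$, uniformly in $P$ and $U$,
$$
\sup_{|z|\le3/2,\ a\in[1/4,3/4]}|\partial_a^s\widehat H_\ell-\partial_a^sH|\le C\ell^{\alpha-s}.
$$
On this event, the definition of $f_0$ and strong concavity give
$$
|\partial_aH(z,f_0)|+|f_0-f_U|\le C\ell^\beta,\qquad |v_0-v|\le C\ell^{\beta-1}\quad\text{if }\alpha>2.\tag{6.6}
$$
In Lemmas 4–6 we condition on a pilot satisfying (6.6).

**Lemma 4.** $\|E\widehat r-r_U\|\le Ch^\beta\log^2N$.

*Proof.* The bias of $\widehat S$ is $O(h^\beta)$. If $\alpha=2$, then $\ell=h$, and the claim follows from (6.6) because $\partial_aG$ is Lipschitz.

Let $\alpha>2$. First-order expansions of $\partial_aG$ and $\partial_aH$ about $f_0$ have remainders $O(\ell^{\beta\gamma})=O(h^\beta)$. Thus
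$$
r_U=S+T(f_U-f_0)+O(h^\beta),\qquad 0=u-v(f_U-f_0)+O(h^\beta).
$$
Since $1/v-\psi=(v-v_0)^2/(vv_0^2)$, we have $|u/v-u\psi|\le C\ell^{3\beta-2}$. The difference $3\beta-2-\beta\gamma$ equals $(\beta-1)(2-\beta)$ if $\beta\le2$ and $\beta-2$ otherwise, so it is nonnegative. Therefore $r_U=S+Tu\psi+O(h^\beta)$.

Write $T_i,u_j,\psi_k$ for the means of $\widehat T_i,\widehat u_j,\widehat\psi_k$. They sum to $T,u,\psi$, respectively. The bias bounds, together with (6.6) for $j=0$, give
$$
|T_i|\le Cb_i^{\beta-1},\qquad|u_j|\le C\ell_j^\beta,\qquad|\psi_k|\le Cb_k^{\beta-1}.\tag{6.7}
$$
By independence, $E(\widehat T_i\widehat u_j\widehat\psi_k)=T_iu_j\psi_k$. For each integer $t\ge0$, there are $O\{(t+1)^2\}$ triples with $(\beta-1)(i+k)+\beta j\in[t,t+1)$, and each contributes at most $C\ell^\beta2^{-t}$. The triples outside $\mathcal I$ therefore contribute $O(h^\beta\log^2N)$ in total. ∎

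### 6.5 Fluctuation of the Corrected Score

For a square-integrable random function $Y$ with covariance operator $\Sigma$, write $Y^\circ=Y-EY$ and define
$$
[Y]^2=\|\Lambda^{1/2}\Sigma\Lambda^{1/2}\|_{\mathrm{HS}}=\|\Sigma^{1/2}\Lambda\Sigma^{1/2}\|_{\mathrm{HS}},
$$
where HS denotes the Hilbert–Schmidt norm. The quantity $[Y]$ is the Schatten $4$-norm of the map $\phi\mapsto\langle Y^\circ,\Lambda^{1/2}\phi\rangle$ into the square-integrable random variables. It therefore satisfies the triangle inequality.

**Lemma 5.** Let $Z$ be $\partial_a^s\widehat G_b$ or $\partial_a^s\widehat H_b$, evaluated at $a=f_0(z)$. If the random function $\zeta$ is independent of the fold used for $Z$, and $\sup_xE\zeta(x)^2\le\sigma^2$, then
$$
[\zeta Z^\circ]^2\le C\sigma^2b^{2(\alpha-s)}(h/b)^\tau .
$$

*Proof.* Let $Z_1$ be one summand of $Z$. In the positive semidefinite order, the covariance of $\zeta Z^\circ$ is at most $N^{-1}$ times the second-moment operator of $\zeta Z_1$. Write this upper bound as $C\sigma^2N^{-1}b^{-2s-1}\Omega$. By independence and the Cauchy–Schwarz inequality, the kernel $\omega$ of $\Omega$ satisfies
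$$
|\omega(x,x')|\le b^{-p}1(|x-x'|\le Cb)\quad\text{for }\widehat G_b,\qquad
|\omega(x,x')|\le b^{-d}1(|z-z'|\le Cb)\quad\text{for }\widehat H_b.
$$
The Hilbert–Schmidt norm is monotone on positive operators. By (6.5), it thus suffices to show $\|\Omega^{1/2}\Lambda\Omega^{1/2}\|_{\mathrm{HS}}\le Cb^{-D/2}$. For $\widehat H_b$ this follows from $\|\Omega\|_{\mathrm{HS}}\le Cb^{-d/2}$.

For $\widehat G_b$, the triangle inequality reduces the task to bounding $\|\Omega^{1/2}\Pi\Omega^{1/2}\|_{\mathrm{HS}}=\|\Pi\Omega\Pi\|_{\mathrm{HS}}$. Here $\Pi=\Pi_{B,\mathcal D}$ with $B\in\mathrm{St}_k$ and $k\le D$. Let $\lambda(y)$ be the $(p-k)$-dimensional volume of $\mathcal D\cap\{B^\top x=y\}$. Let $\bar\omega(y,y')$ be the integral of $\omega$ over the product of two such fibres. Integrating first over either fibre gives
$$
|\bar\omega(y,y')|\le Cb^{-k}\min\{\lambda(y),\lambda(y')\}\,1(|y-y'|\le Cb).
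$$
Consequently, with $0/0=0$,
$$
\|\Pi\Omega\Pi\|_{\mathrm{HS}}^2=\iint\frac{\bar\omega(y,y')^2}{\lambda(y)\lambda(y')}\,dy\,dy'\le Cb^{-k}\le Cb^{-D}.\qquad∎
$$

**Lemma 6.** $[\widehat r]\le Ch^\beta\log^3N$.

*Proof.* Lemma 5 gives $[\widehat S]\le Ch^\beta$, which settles $\alpha=2$. For $\alpha>2$ we have $|\mathcal I|\le C\log^3N$, so it suffices to bound each product by $Ch^\beta$.

Fix $(i,j,k)\in\mathcal I$, and put $b=b_ib_k$ and $t=b^{1-1/\beta}\ell_j$. Membership in $\mathcal I$ means $t\ge h$. Since $\ell_j^\beta\le\ell_j^\gamma\le h$, it also implies $b^{\beta-1}\ge h^{\beta-1}$. Hence $b_k\ge b\ge h$, and $h/b_k^\gamma\le h/b_k^2\le1/b_k$. The moment bounds of Section 6.4, with (6.5) and (6.7), now give
$$
E\widehat u_j^2\le C\ell_j^{2\beta}\Big(1+\frac1{N\ell_j^{m+d}}\Big)\le C\ell_j^{2\beta}\Big(\frac h{\ell_j^\gamma}\Big)^\tau,
$$
$$
E\widehat\psi_k^2\le Cb_k^{2\beta-2}\Big(1+\frac1{Nb_k^{m+d}}\Big)\le Cb_k^{2\beta-2}b_k^{-\tau}.
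$$
Decompose the centered product as
$$
(\widehat T_i\widehat u_j\widehat\psi_k)^\circ
=\widehat T_i^\circ\widehat u_j\widehat\psi_k+T_i\widehat u_j\widehat\psi_k^\circ+T_i\psi_k\widehat u_j^\circ .
$$
Apply Lemma 5 to the centered factor in each term, treating the two bandwidths of an increment separately. This yields
$$
[\widehat T_i\widehat u_j\widehat\psi_k]^2\le Ct^{2\beta}\Big\{\Big(\frac{h^2}{b\,\ell_j^\gamma}\Big)^\tau+\Big(\frac h{\ell_j}\Big)^\tau\Big\}.\tag{6.8}
$$
Both ratios are at most $h/t$. For the second this is because $t\le\ell_j$. For the first we need $b^{1/\beta}\ell_j^{\gamma-1}\ge h$. If $\beta\ge2$, then
$$
b^{1/\beta}\ell_j^{\gamma-1}=b^{1/\beta}\ell_j\ge t\ge h.
$$
If $\beta\le2$, then
$$
b^{1/\beta}\ell_j^{\gamma-1}=t^{\beta-1}b^{2-\beta}\ge h.
$$
Thus (6.8) is at most $Ct^{2\beta}(h/t)^\tau$. This is at most $Ch^{2\beta}$, because $t\ge h$ and $\tau\ge2\beta$. ∎

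### 6.6 Proofs of Theorem 4.2 and Corollary 4.1

Given a pilot satisfying (6.6), put $\bar\Gamma=\|\Lambda^{1/2}E\widehat r\|$. Lemma 4 gives $|\bar\Gamma-\Gamma(U,W)|\le Ch^\beta\log^2N$. The copies $\widehat r$ and $\widehat r'$ are conditionally independent, so
$$
E\langle\widehat r,\Lambda\widehat r'\rangle=\bar\Gamma^2,\qquad
\mathrm{var}\langle\widehat r,\Lambda\widehat r'\rangle\le2\bar\Gamma^2[\widehat r]^2+[\widehat r]^4 .
$$
By Chebyshev's inequality, the deviation from the mean is at most $C(\bar\Gamma[\widehat r]+[\widehat r]^2)$ with conditional probability at least $0.9$. The square root of the positive part then differs from $\bar\Gamma$ by at most $C[\widehat r]$. By Lemma 6, for large $n$ each block estimates $\Gamma(U,W)$ to within $Ch^\beta\log^3n$ with unconditional probability at least $3/4$.

By Hoeffding's inequality, the median fails to have this accuracy with probability at most $n^{-C_0/8}$. Since $h\ge1/n$, the nets contain at most $n^C$ pairs, with $C$ independent of $C_0$. For large $C_0$, with probability at least $1-1/n$,
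$$
\Big|\min_U\max_W\widehat\Gamma(U,W)-\Gamma_*\Big|\le Ch^\beta\log^3n .
$$
On this event, Lemma 3 shows that the test accepts on $\mathcal P_d$ if $C_1$ is large. It also shows that the test rejects on $\mathcal P_D$ whenever $\Delta_d\ge Ch^{2\beta}\log^6n$, for a sufficiently large $C$. Finally,
$$
h^{2\beta}\le C(\log^2n/n)^{2\beta/\tau}\le C\varepsilon_n(d,D)\log^2n .
$$
Together with Theorem 4.1, this proves Theorem 4.2.

For the corollary, take a union bound over the $D-1$ tests. With probability at least $1-D/n$, the test at $d_0$ accepts if $d_0<D$, and every accepted $d$ has $\Delta_d\le C\varepsilon_n(d,D)\log^8n$. If no test accepts, then $\widehat d=D$ and $\Delta_D=0$. ∎
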